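# Compressive spectral collocation for anisotropic diffusion: a sharp criterion for the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral collocation approximates the solution of a diffusion equation by a sparse sine expansion, computed from randomly chosen grid points. We ask whether the method remains stable when the diffusion coefficient is a matrix. For constant positive definite tensors we give a necessary and sufficient condition. In particular, the method is stable on every box if and only if Jacobi's iteration converges for the diffusion tensor. This always holds in two dimensions and can fail in three. When the condition fails, no number of collocation points gives a restricted isometry constant bounded away from one at all sparsity levels. The full collocation matrix is nevertheless always invertible, and we find the sharp worst-case growth exponent of its condition number. Finally, drawing the points from a slightly finer grid restores the restricted isometry property and greedy recovery for every $C^1$ elliptic tensor.

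## 1 Introduction

Compressive Sensing (CS) makes it possible to discretize a Partial Differential Equation (PDE) with far fewer equations than unknowns when its solution is nearly sparse. In the compressive spectral collocation method of Brugiapaglia [2], the solution of $-\nabla\cdot(\eta\nabla u)=F$ on $(0,1)^d$ is expanded in $N=n^d$ products of sines. The equation is then imposed at a few random nodes of a grid with $N$ points. The analysis rests on bounds, uniform in $n$, for the singular values of the full $N\times N$ collocation matrix $B$.

Differentiating a sine produces a cosine, and the discrete cosine matrix on this grid is not orthogonal. For scalar $\eta$, that matrix occurs only in first-order terms, which are treated in [2] as a perturbation. If $\eta$ is a tensor, mixed derivatives bring it into the principal part. We determine what happens in that case.

### 1.1 Main contributions

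Let $\eta$ be symmetric positive definite, and let $\mu$ be the largest eigenvalue of $\operatorname{diag}(\eta)^{-1/2}\,\eta\,\operatorname{diag}(\eta)^{-1/2}$. The first three results concern constant tensors.

1. In Theorem 3, we show that $B$ is always invertible, with $\|B^{-1}\|_2\le\sqrt N/\lambda_{\min}(\eta)$. This follows from a weighted summation-by-parts formula for sine collocation.

2. In Theorem 4, we characterize the tensors for which $\|B^{-1}\|_2$ is bounded in $n$. Boundedness on every box is equivalent to $\mu<2$ (Corollary 1). By Theorem 7, the same criterion governs the restricted isometry property.

3. In Theorem 5, we prove that, for $\mu\ge2$,
$$\operatorname{cond}(B)\le N^{\frac1\pi\arcsin(1-2/\mu)+o(1)},$$
with equality for tensors with unit diagonal and equal off-diagonal entries.

4. In Theorems 6 and 7, we treat variable tensors. Refining the grid by any fixed factor larger than one gives stability for large $n$, the restricted isometry property, and an error bound for orthogonal matching pursuit.

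### 1.2 Literature review

Randomly subsampled Petrov–Galerkin discretizations were introduced in [5] and analyzed through bounded Riesz systems in [4]. The collocation method of [2] was extended to high-dimensional periodic problems in [16, 3]. These collocation papers consider scalar coefficients. On the torus, Fourier modes diagonalize every constant-coefficient operator, so our question does not arise. The ill-conditioning of sine collocation studied in [17] is caused by extending the domain, which is a different mechanism. We know of no earlier stability criterion for sine collocation with mixed derivatives.

The closest phenomenon is the weak instability of the unsmoothed Fourier method for hyperbolic equations with variable coefficients, established by Goodman, Hou and Tadmor [8] (see also [1]). It too comes from the highest modes, and it is cured by dealiasing, an idea due to Orszag [12]. Here the equation is elliptic and the coefficients are constant.

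Several classical ideas enter the proofs. Kreiss and Oliger [9] symmetrized pseudospectral operators by changing the inner product. Testing an elliptic operator against the Laplacian goes back to Ladyzhenskaya and Sobolevskii (see [10]). For the Cordes argument we refer to [11], and to [14] for a discrete version. Localization, circular arcs in the symbol, and power-type eigenfunctions of the conjugation operator are familiar from singular integral equations and their discretizations [7, 13]. Lemma 2 uses Stein's method of analytic families [15].

### 1.3 Outline of the paper

Section 2 states the two CS results that we use. Section 3 describes the method for a diffusion tensor. Section 4 contains the analysis, and Section 5 lists what remains open.

## 2 Elements of compressive sensing

We write $[n]=\{1,\dots,n\}$ and refer to [6] for background. A matrix $A$ has the *Restricted Isometry Property* (RIP) of order $s$ and constant $\delta\in(0,1)$ if
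$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{for all $s$-sparse }v.$$

**Theorem 1** ([4, Theorem 1.1]). *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let the rows of $\sqrt m\,A\in\mathbb R^{m\times N}$ be i.i.d., with entries bounded in modulus by $M\ge1$. Suppose that $0<\varepsilon<c_0$ and $m\ge c_1M^2\varepsilon^{-2}s\ln(eN)\ln^2(sM^2/\varepsilon)$. Then, with probability at least $1-2e^{-\varepsilon^2m/(sM^2)}$,*
$$\sup_v\big|\|Av\|_2^2-\mathbb E\|Av\|_2^2\big|\le c_2\varepsilon\big(1+\sup_v\mathbb E\|Av\|_2^2\big),$$
*where $v$ ranges over the $s$-sparse unit vectors.*

Orthogonal Matching Pursuit (OMP) repeatedly selects the column most correlated with the residual and solves the least-squares problem on the selected columns.

**Theorem 2** ([18, Theorem 2.1]). *Suppose that $r_-\|v\|_2^2\le\|Av\|_2^2\le r_+\|v\|_2^2$ for all $(K+s)$-sparse $v$, where $r_->0$ and $K\ge4s\frac{r_+}{r_-}\ln\frac{20r_+}{r_-}$. Then, for all $b$ and all $s$-sparse $x$, the $K$-th OMP iterate satisfies*
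$$\|\hat x_K-x\|_2\le\frac{2\sqrt{6r_+}}{r_-}\|Ax-b\|_2.$$

## 3 Compressive spectral collocation with a diffusion tensor

Let $\Omega=(0,1)^d$, with $d\ge2$, and consider
$$\mathcal Lu:=-\nabla\cdot(\eta\nabla u)=F\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$
Here $\eta\in C^1(\overline\Omega;\mathbb R^{d\times d})$ is symmetric positive definite at every point, $F\in C(\overline\Omega)$, and $u\in H^2(\Omega)$. Constants $c,C>0$ may depend on $d$, $\eta$ and other fixed parameters, but never on $n$, $m$ or $s$.

### 3.1 The spectral basis and the collocation grid

Put $h=1/(n+1)$ and $N=n^d$. As in [2], for $j,q\in[n]^d$ we define
$$\psi_j(z)=\frac{(2h)^{d/2}}{\pi^2\|j\|_2^2}\prod_{k=1}^d\sin(\pi j_kz_k),\qquad t_q=hq,\qquad B_{qj}=(\mathcal L\psi_j)(t_q).$$
We also need the $n\times n$ matrices
$$(S_n)_{qj}=\sqrt{2h}\sin(\pi qjh),\qquad(C_n)_{qj}=\sqrt{2h}\cos(\pi qjh),$$
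$$E=\operatorname{diag}(jh),\qquad H=S_nC_n,\qquad D=HE.$$
The matrix $S_n$ is symmetric and orthogonal. Up to scaling, $D$ differentiates a sine polynomial and interpolates the result by sines. We write $E_k,H_k,D_k$ for these matrices acting on the $k$-th factor of $(\mathbb C^n)^{\otimes d}$. For constant $\eta$, differentiation gives
$$G:=S_n^{\otimes d}B=L\Lambda^{-1},\qquad L=\sum_k\eta_{kk}E_k^2-\sum_{k\ne l}\eta_{kl}D_kD_l,\qquad\Lambda=\sum_kE_k^2.\tag{1}$$

### 3.2 The compressive approach

Choose a trial order $\nu\le n$, draw $\tau_1,\dots,\tau_m$ independently and uniformly from $[n]^d$, and set
$$A_{ij}=\sqrt{N/m}\,B_{\tau_i,j},\qquad b_i=\sqrt{N/m}\,F(t_{\tau_i}),\qquad i\in[m],\ j\in[\nu]^d.$$
Normalize the columns of $A$, run $K$ iterations of OMP, and undo the normalization. This produces $\hat x$ and $\hat u=\sum_j\hat x_j\psi_j$. The method of [2] is the case $\nu=n$.

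We address three questions.

(i) Is the full system uniquely solvable for every constant tensor?

(ii) For which tensors is the method stable, and how large is the instability otherwise?

(iii) Can stability be restored without enlarging $A$?

## 4 Theoretical analysis

In Sections 4.1–4.4, $\eta$ is constant. We put $\lambda=\lambda_{\min}(\eta)$ and
$$Z=\operatorname{diag}(\eta)^{-1/2}\,\eta\,\operatorname{diag}(\eta)^{-1/2}-I,\qquad\mu=1+\lambda_{\max}(Z).$$
The Frobenius norm is $|\cdot|_F$, and $\mathbf 1$ is the vector of ones.

### 4.1 Summation by parts and invertibility

For $j\in[n]$ and $\varepsilon>0$, let $\theta_j=\pi jh$, $j'=n+1-j$, $y_j=\cos^2(\theta_j/2)$, and
$$W=\operatorname{diag}\Big(\frac{\theta_j}{\sin\theta_j}\Big),\qquad U_\varepsilon=\operatorname{diag}\big((y_j+\varepsilon)^{-1/2}\big).$$
Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$,
$$j'h\le\sqrt{y_j}\le\tfrac\pi2j'h,\qquad y_j^{-1/2}\le W_{jj}\le\tfrac\pi2y_j^{-1/2}.\tag{2}$$
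A positive diagonal matrix $V$ defines an inner product $\langle v,w\rangle_V=w^*Vv$, with vector and operator norms $\|\cdot\|_V$. On a tensor product, the subscript $W$ means that every factor has weight $W$.

**Lemma 1.** *We have $H_{ij}=0$ if $i+j$ is even, and*
$$H_{ij}=h\Big(\cot\frac{\theta_i+\theta_j}2+\cot\frac{\theta_i-\theta_j}2\Big)=\frac{2h\sin\theta_i}{\cos\theta_j-\cos\theta_i}\quad\text{if $i+j$ is odd}.\tag{3}$$
*The matrix $D$ is skew-adjoint for $\langle\cdot,\cdot\rangle_W$. Moreover, $\|H\|_V\le1$ for $V=I$, $W$ and $U_\varepsilon$.*

*Proof.* For an integer $k$, the sum $\sum_{q=1}^n\sin(\pi qkh)$ equals $\cot(\pi kh/2)$ if $k$ is odd and $0$ otherwise. This gives (3). The nonzero entries of $WD$ are therefore $2h\theta_i\theta_j/(\pi(\cos\theta_j-\cos\theta_i))$, so $WD$ is skew-symmetric.

For the norm bounds, first take $V=\operatorname{diag}(1/(\sigma+\cos\theta_j))$ with $\sigma>1$. Equip $\mathbb R^{\{0,\dots,n+1\}}$ with the inner product $(\cdot,\cdot)$ having weight $1/2$ at the endpoints and $1$ elsewhere. Define $(Pf)_q=(f_{q-1}+f_{q+1})/2$, where $f_{-1}=f_1$ and $f_{n+2}=f_n$. Then $P$ is a self-adjoint contraction. The vectors $(\sqrt{2h}\cos q\theta_j)_q$, $j\in[n]$, are orthonormal eigenvectors with eigenvalues $\cos\theta_j$.

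Given $v,w\in\mathbb R^n$, let $f$ be the combination of these eigenvectors with coefficients $v$. Let $g$ be $S_nw$, extended by zero to the endpoints. Then
$$(g,f)=w^THv,\qquad((\sigma+P)g,g)=w^TV^{-1}w,\qquad((\sigma+P)^{-1}f,f)=v^TVv.$$
The Cauchy–Schwarz inequality gives $(w^THv)^2\le(w^TV^{-1}w)(v^TVv)$. Taking $w=VHv$, we obtain $H^TVH\preceq V$.

This inequality is linear in $V$. It passes to $I=\lim_{\sigma\to\infty}\sigma V$, and to $W$ and $U_\varepsilon$ because
$$\frac{\theta_j}{\sin\theta_j}=\int_0^\infty\frac{dt}{\cosh t+\cos\theta_j},\qquad\frac1{\sqrt{y_j+\varepsilon}}=\frac4\pi\int_0^\infty\frac{dt}{1+2\varepsilon+2t^2+\cos\theta_j}.\qquad\square$$

By (1), $\|Lv\|_2\le\sum_{k,l}|\eta_{kl}|\,\|E_kE_lv\|_2\le|\eta|_F\|\Lambda v\|_2$. Also $G_{jj}\ge\lambda$, since $H$ has zero diagonal. Hence
$$\lambda\le\|Be_j\|_2\le\|B\|_2\le|\eta|_F,\tag{4}$$
and only the smallest singular value of $B$ is in question. The next result answers (i).

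**Theorem 3.** *For all $n$ and $x$, we have $\operatorname{Re}\langle Gx,x\rangle_W\ge\lambda\|x\|_W^2$. In particular, $B$ is invertible and $\|B^{-1}\|_2\le\sqrt N/\lambda$.*

*Proof.* Adjoints and operator inequalities refer to $\langle\cdot,\cdot\rangle_W$. Lemma 1 gives $D^*=-D$ and $D^*D\preceq E^2$. Thus, for every $T\subseteq[d]$ and every positive semidefinite $\eta$,
$$\sum_{k\in T}\eta_{kk}E_k^2-\sum_{k,l\in T,\,k\ne l}\eta_{kl}D_kD_l\ \succeq\ \sum_{k,l\in T}\eta_{kl}D_l^*D_k\ \succeq\ 0.\tag{5}$$
Take the tensor product of (5), for $T=[d-1]$, with $E^2\succeq D^*D$. Setting $v_k=D_kD_dv$ for $k<d$ and $v_d=-E_d^2v$, we find
$$\operatorname{Re}\langle Lv,E_d^2v\rangle_W\ge\sum_{k,l=1}^d\eta_{kl}\langle v_k,v_l\rangle_W\ge0.$$
The same holds in each direction, so $\operatorname{Re}\langle Lv,\Lambda v\rangle_W\ge0$. Applying this to $\eta-\lambda I$, with $x=\Lambda v$, proves the first claim. The second follows because $W_{jj}$ increases with $j$ and $W_{nn}=nW_{11}$. $\square$

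### 4.2 Localization at the highest frequencies

The weight $W$ is large only where $j'\ll n$. To see how much of it is needed, define
$$|x|_{\boldsymbol\kappa}^2=\sum_{j\in[n]^d}|x_j|^2\prod_{k=1}^d(j_k')^{-2\kappa_k},\qquad\boldsymbol\kappa\in\mathbb R^d.$$
The Euclidean norm corresponds to $\boldsymbol\kappa=0$, and Theorem 3 to $\boldsymbol\kappa=\frac12\mathbf 1$. For $0\le\kappa<1/2$, put
$$a(\kappa)=\tan\big(\tfrac\pi4-\tfrac{\pi\kappa}2\big),\qquad\mathcal E(\kappa)=\{a(\kappa)\xi+\mathrm i\upsilon:\ \xi,\upsilon\in\mathbb R,\ \xi^2+\upsilon^2\le1\}.$$

**Lemma 2.** *Let $V=U_\varepsilon^{1-2\kappa}W^{2\kappa}$. Then $\|H\|_V\le1$, and the numerical range of $D$ for $\langle\cdot,\cdot\rangle_V$ lies in $\mathcal E(\kappa)$.*

*Proof.* Consider $T(z)=U_\varepsilon^{1/2-z}W^z$ on the strip $0\le\operatorname{Re}z\le1/2$. On the two edges it equals $U_\varepsilon^{1/2}$ and $W^{1/2}$, up to diagonal unitary factors, and $T(\kappa)=V^{1/2}$. By Lemma 1 and the three lines theorem, $\|T(z)HT(z)^{-1}\|_2\le1$ on the strip.

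For $\|v\|_2=1$, let $f(z)=v^*T(z)DT(z)^{-1}v$. Then $|f|\le nh<1$, and $f$ is purely imaginary on $\operatorname{Re}z=1/2$. The harmonic function $\operatorname{Re}\arctan f$ is therefore bounded by $\pi/4$ in modulus and vanishes on that edge. The maximum principle gives $|\operatorname{Re}\arctan f(\kappa)|\le\frac\pi4(1-2\kappa)$. Consequently,
$$f(\kappa)=\tan\frac{\alpha+\mathrm i\beta}2=\frac{\sin\alpha+\mathrm i\sinh\beta}{\cos\alpha+\cosh\beta}$$
for real $\alpha,\beta$ with $|\alpha|\le\frac\pi2(1-2\kappa)$. This point belongs to $\mathcal E(\kappa)$, because $|\sin\alpha|\le a(\kappa)(1+\cos\alpha)$ and $(1+\cos\alpha)^2+\sinh^2\beta\le(\cos\alpha+\cosh\beta)^2$. $\square$

For $J\subseteq[d]$ and $\zeta\in\mathbb C^d$, define
$$p_J(\zeta)=\sum_{k\in J}\eta_{kk}+\sum_{k\notin J}\eta_{kk}|\zeta_k|^2-\sum_{k\ne l}\eta_{kl}\zeta_k\zeta_l.$$
The set $J$ will record the directions in which the frequency is close to $n$.

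**Proposition 1.** *Let $\boldsymbol\kappa\in[0,1/2)^d$. Assume that, for every nonempty $J$,*
$$p_J(\zeta)\notin(-\infty,0]\quad\text{whenever }\zeta_k\in\mathcal E(\kappa_k)\text{ for }k\in J\text{ and }\zeta_k\in\mathrm i[-1,1]\text{ for }k\notin J.\tag{6}$$
*Then $|x|_{\boldsymbol\kappa}\le C|Gx|_{\boldsymbol\kappa}$ for all $n$ and $x$.*

*Proof.* Let $0<\delta<1/2$ be a parameter to be chosen, and put $\varepsilon=\delta^2e^{-1/\delta}$. Until $\delta$ is fixed, all constants are independent of it.

*Step 1: cutoffs and norms.* Let $\chi(y)$ equal $0$ for $y\le\varepsilon$ and $1$ for $y\ge\delta^2$, and be affine in $\ln y$ in between. Its Lipschitz constant with respect to $\ln y$ is $\delta$. Set
$$X^0=\operatorname{diag}(\chi(y_j)),\qquad X^1=I-X^0,\qquad X_J=\prod_{k\in J}X_k^1\prod_{k\notin J}X_k^0,$$
so that $\sum_JX_J=I$. Let $V^{(k)}=U_\varepsilon^{1-2\kappa_k}W^{2\kappa_k}$. By (2),
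$$U_\varepsilon\preceq V^{(k)}\preceq W,\qquad W_{jj}\le C(U_\varepsilon)_{jj}\ \text{ if }y_j\ge\varepsilon.\tag{7}$$
Let $\|\cdot\|_J$ be the norm with weight $V^{(k)}$ in the directions $k\in J$ and weight $W$ in the others. Write $\|\cdot\|_*=\|\cdot\|_{[d]}$. Then $\|v\|_*\le\|v\|_J$ and $\|X_Jv\|_J\le C\|v\|_*$.

*Step 2: model operators.* Let $L_J$ be obtained from $L$ by replacing $E_k^2$ with $I$ for $k\in J$, leaving all $D_k$ unchanged. We claim that
$$\|\Lambda v\|_J\le C\|L_Jv\|_J.\tag{8}$$
For $J=\emptyset$, this follows from Theorem 3. For $J\ne\emptyset$, it suffices to bound $L_J^{-1}$, since $\|\Lambda\|_J\le d$.

Replace $D_k$ in $L_J$ with a scalar $\zeta_k\in\mathcal E(\kappa_k)$, for each $k\in J$. This gives an operator $\Phi(\zeta)$ on the remaining factors. If $\|v\|_W=1$ on those factors, put $\zeta_l=\langle D_lv,v\rangle_W\in\mathrm i[-1,1]$ for $l\notin J$. The difference $\langle\Phi(\zeta)v,v\rangle_W-p_J(\zeta)$ is real, and by (5) it is at least
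$$\sum_{k,l\notin J}\eta_{kl}\langle(D_k-\zeta_k)v,(D_l-\zeta_l)v\rangle_W\ge0.$$
By (6) and compactness, $|\langle\Phi(\zeta)v,v\rangle_W|\ge c$. Hence $\|\Phi(\zeta)^{-1}\|_W\le C$.

The coefficients of the polynomial $\Phi$ are uniformly bounded. The last estimate thus persists when each $\zeta_k$ ranges over a fixed small neighborhood of $\mathcal E(\kappa_k)$. Choose a contour around each ellipse within that neighborhood. By Lemma 2, $\|(\zeta_k-D)^{-1}\|_{V^{(k)}}\le C$ on the contour. The holomorphic functional calculus gives
$$L_J^{-1}=(2\pi\mathrm i)^{-|J|}\oint\!\cdots\!\oint\ \bigotimes_{k\in J}(\zeta_k-D)^{-1}\otimes\Phi(\zeta)^{-1}\,d\zeta,$$
which proves (8).

*Step 3: commutators.* We show that
$$\|(HX^0-X^0H)v\|_W\le C\delta\|v\|_{U_\varepsilon}.\tag{9}$$
The $(i,j)$ entry of the commutator vanishes unless $i\ne j$ and $Y:=\max(y_i,y_j)>\varepsilon$. In that case, (2), (3) and the inequality $t/(1-e^{-t})\le1+t$ yield
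$$|H_{ij}|\le\frac{2h\sqrt{y_i}}{|y_i-y_j|},\qquad\frac{|\chi(y_i)-\chi(y_j)|}{|y_i-y_j|}\le\delta\,\frac{1+|\ln(y_i/y_j)|}Y,\qquad\frac{W_{ii}}{(U_\varepsilon)_{jj}}\le C\sqrt{\frac Y{y_i}}.$$
The entries of $W^{1/2}(HX^0-X^0H)U_\varepsilon^{-1/2}$ are therefore bounded in modulus by
$$C\delta\,\frac{1+|\ln(i'/j')|}{\max(i',j')}.$$
Schur's test with the sequence $(j')^{-1/2}$ gives (9).

*Step 4: gluing.* We have
$$L_JX_J-X_JL=\sum_{k\in J}\eta_{kk}(I-E_k^2)X_J-\sum_{k\ne l}\eta_{kl}(H_kH_lX_J-X_JH_kH_l)E_kE_l.$$
On the support of $X^1$, (2) gives $j'h<\delta$, so $1-(jh)^2\le8\delta(jh)^2$. This controls the first sum. In the second, each bracket is a sum of two tensor products having one commutator factor. That factor is controlled by (7) and (9). The other factors are bounded by (7) and Lemmas 1 and 2. Thus
$$\|(L_JX_J-X_JL)v\|_J\le C\delta\|\Lambda v\|_*.$$
Together with (8), this implies
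$$\|\Lambda v\|_*\le\sum_J\|\Lambda X_Jv\|_J\le C\sum_J\|L_JX_Jv\|_J\le C\|Lv\|_*+C\delta\|\Lambda v\|_*.$$
Fix $\delta$ so that the last term can be absorbed. For this $\delta$, (2) shows that $V^{(k)}_{jj}$ is comparable to $(j'h)^{-2\kappa_k}$, uniformly in $n$. Taking $x=\Lambda v$ and cancelling the powers of $h$ completes the proof. $\square$

### 4.3 The stability criterion

Let $\Gamma=\{\zeta\in\mathbb C:|\zeta|=1\}\cup\mathrm i[-1,1]$ be the unit circle together with its vertical diameter. The criterion is
$$\sum_k\eta_{kk}|\zeta_k|^2-\sum_{k\ne l}\eta_{kl}\zeta_k\zeta_l\ne0\qquad\text{for all }\zeta\in\Gamma^d\setminus\{0\}.\tag{S}$$
If all $\zeta_k$ lie on the diameter, this follows from ellipticity. The circle is an effect of the grid.

**Theorem 4.** *(a) If (S) holds, then $\sup_n\|B^{-1}\|_2<\infty$.*

*(b) If (S) fails, then for every $\varepsilon>0$ there is $s_0$ such that, for all large $n$, some real $s_0$-sparse unit vector satisfies $\|Bx\|_2\le\varepsilon$. In particular, $\|B^{-1}\|_2\to\infty$.*

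*Proof.* (a) We prove by induction on $|J|\ge1$ that $p_J(\zeta)\ne0$ whenever $|\zeta_k|\le1$ for $k\in J$ and $\zeta_k\in\Gamma$ for $k\notin J$.

Pick $k\in J$ and write $p_J=\alpha-\beta\zeta_k$. Here $\alpha$ and $\beta$ are continuous functions of the other variables, which range over a connected set. If $|\zeta_k|=1$, then $p_J=p_{J\setminus\{k\}}\ne0$, by (S) or by the induction hypothesis. Hence $|\alpha|\ne|\beta|$ everywhere. At the origin, $\alpha>0=\beta$. Thus $|\alpha|>|\beta|$ everywhere, which completes the induction.

Now take $\boldsymbol\kappa=0$ and $\zeta$ as in (6). If $p_J(\zeta)\le0$, then
$$p_J(t\zeta)=(1-t^2)p_J(0)+t^2p_J(\zeta)$$
vanishes for some $t\in(0,1]$, a contradiction. So (6) holds and Proposition 1 applies.

(b) We first show that, for each $\zeta\in\Gamma$ and $\varepsilon>0$, there are unit vectors $v\in\mathbb C^n$, with support size bounded independently of $n$, such that
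$$\|(E-|\zeta|)v\|_2\le\varepsilon,\qquad\|(D-\zeta)v\|_2\le\varepsilon\qquad\text{for all large }n.\tag{10}$$
For $\zeta=0$, take $v=e_1$. Otherwise let $\omega=\zeta/|\zeta|$. Since $\|H\|_2\le1$, we have $\|Hv-\omega v\|_2^2\le2|v^*Hv-\omega|$. It therefore suffices to make $v^*Hv$ close to $\omega$, with $v$ supported in a window of fixed length on which $jh\to|\zeta|$.

If $0<|\zeta|<1$, then $\omega=\pm\mathrm i$. With $j_n=\lfloor|\zeta|/h\rfloor$, formula (3) shows that $H_{j_n+i,j_n+j}$ tends to $2/(\pi(i-j))$ for odd $i-j$, and is zero otherwise. The limit is the convolution on $\ell^2(\mathbb Z)$ with symbol $\mathrm i\operatorname{sign}(\sin t)$, whose spectrum is $\{\pm\mathrm i\}$.

If $|\zeta|=1$, then (3) gives $H_{i'j'}=-H_{ij}\to-H^\infty_{ij}$ for fixed $i,j\ge1$, where
$$H^\infty_{ij}=2\int_0^1\sin(\pi iz)\cos(\pi jz)\,dz=\begin{cases}\frac2\pi\big(\frac1{i+j}+\frac1{i-j}\big),&i+j\text{ odd},\\0,&i+j\text{ even}.\end{cases}\tag{11}$$
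The operator $H^\infty$ maps the cosine coefficients of a mean-zero function to its sine coefficients. It is a nonsurjective isometry of $\ell^2(\mathbb N)$, so its spectrum is the closed unit disc.

In both cases, $\omega$ lies in the spectrum of the limit operator, hence in the closure of its numerical range. Choose a finitely supported unit vector whose Rayleigh quotient is close to $\omega$, and place it in the corresponding window. This proves (10).

Finally, let $\zeta\in\Gamma^d\setminus\{0\}$ violate (S), and let $v$ be the tensor product of the vectors associated with $\zeta_1,\dots,\zeta_d$. Then $\|Lv\|_2\le C\varepsilon$ and $\|\Lambda v\|_2\ge\|\zeta\|_2^2-C\varepsilon$. Normalize the larger of the real and imaginary parts of $\Lambda v$. Since $\varepsilon$ is arbitrary, the claim follows from (1). $\square$

Mapping a box onto $\Omega$ replaces $\eta$ by $\Sigma\eta\Sigma$, with $\Sigma$ positive and diagonal. Asking for stability on all boxes gives a simpler condition.

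**Corollary 1.** *Condition (S) holds for all the tensors $\Sigma\eta\Sigma$ if and only if $\mu<2$.*

*Proof.* The matrix $Z$ is unchanged by $\Sigma$, and its eigenvalues exceed $-1$. If $\mu<2$, then $\|Z\|_2<1$. Hence $|w^TZw|<\|w\|_2^2$ for all $w\in\mathbb C^d\setminus\{0\}$, which gives (S).

If $\mu\ge2$, we may assume that $\eta$ has unit diagonal. Take a real $w\ne0$ with $Zw=(\mu-1)w$. Set $J=\operatorname{supp}w$, $\Sigma_{kk}=|w_k|$ for $k\in J$, and $\zeta=\operatorname{sign}w$. For the tensor $\Sigma\eta\Sigma$, we get $p_J(\zeta)=(2-\mu)\|w\|_2^2\le0$. The proof of Theorem 4(a) shows that this is incompatible with (S). $\square$

The Jacobi iteration matrix of $\eta$ is similar to $-Z$, so $\mu<2$ is exactly the condition for that iteration to converge. It holds for every tensor when $d=2$, and for strictly diagonally dominant tensors in any dimension.

### 4.4 Growth of the condition number

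For $0\le\rho<1$, let $\eta_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, so that $\mu=1+(d-1)\rho$. Taking $w=\mathbf 1$ in the previous proof shows that $\eta_\rho$ satisfies (S) if and only if $\rho<1/(d-1)$. These tensors are extremal in the next result, which completes the answer to (ii) for the full matrix.

**Theorem 5.** *Let $\mu\ge2$ and $\kappa_*=\frac1\pi\arcsin(1-2/\mu)$. Then*
$$\limsup_{n\to\infty}\frac{\ln\operatorname{cond}(B)}{\ln N}\le\kappa_*.$$
*If $\eta=\eta_\rho$ with $\rho\ge1/(d-1)$, the limit exists and equals $\kappa_*$.*

*Proof.* By (4), it suffices to study $\|B^{-1}\|_2$. Note that $a(\kappa_*)^2=1/(\mu-1)$.

*Upper bound.* Let $\mathsf a=\operatorname{diag}(a(\kappa_k))$ and $\Psi(\boldsymbol\kappa)=\lambda_{\max}(\mathsf aZ\mathsf a)$. For $\zeta$ as in (6), write $\zeta_k=a(\kappa_k)\xi_k+\mathrm i\upsilon_k$ and $\tilde\xi_k=\sqrt{\eta_{kk}}\,\xi_k$. Then
$$\operatorname{Re}p_J(\zeta)=\sum_{k\in J}\eta_{kk}(1-\xi_k^2-\upsilon_k^2)+\upsilon^T\eta\upsilon+\tilde\xi^T(I-\mathsf aZ\mathsf a)\tilde\xi.$$
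If $\Psi(\boldsymbol\kappa)<1$, these three terms are nonnegative and cannot all vanish. Proposition 1 yields
$$\Psi(\boldsymbol\kappa)<1\quad\Longrightarrow\quad|x|_{\boldsymbol\kappa}\le C|Gx|_{\boldsymbol\kappa}.\tag{12}$$
For $\kappa_*<\kappa<1/2$, we have $\Psi(\kappa\mathbf 1)<1$ and $N^{-\kappa}\|x\|_2\le|x|_{\kappa\mathbf 1}\le\|x\|_2$. Thus $\|B^{-1}\|_2\le CN^\kappa$.

*An approximate left null vector.* Now let $\eta=\eta_\rho$ and $n\ge2$. We may assume $\kappa_*>0$, since otherwise the lower bound is trivial. Put $\alpha=1/2-\kappa_*$ and $a=a(\kappa_*)=\tan(\pi\alpha/2)$, and expand
$$\Big(\frac{1+z}{1-z}\Big)^\alpha=1+\sum_{j\ge1}g_jz^j.$$
Then $g_1=2\alpha$. Convolving the two binomial series gives $|g_j|\le Cj^{\alpha-1}$, so $g\in\ell^2$.

At $z=e^{\mathrm it}$, $0<t<\pi$, this function equals $(\mathrm i\cot(t/2))^\alpha$. Therefore $\sum_jg_j\sin jt=a(1+\sum_jg_j\cos jt)$ in $L^2(0,\pi)$. Taking cosine coefficients, we obtain $\sum_iH^\infty_{ij}g_i=ag_j$.

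For $|t|<\pi$, we have $|\cot t-1/t|\le C/(\pi-|t|)$. Comparing (3) and (11) thus gives $|H_{ij}-H^\infty_{ij}|\le C/(n+1-i)$ for $i,j\le n$. Also $|H^\infty_{ij}|\le C/(i-n)$ for $j\le n<i$. Summing against $|g_i|\le Ci^{\alpha-1}$, we find
$$\Big|\sum_{i\le n}H_{ij}g_i-ag_j\Big|\le Cn^{\alpha-1}\ln n\le C(\ln n)\,(j/n)^{1/2}j^{\alpha-1},\qquad j\in[n].\tag{13}$$

Define $w_j=\prod_kg_{j_k'}$ for $j\in[n]^d$. By (1),
$$(G^Tw)_j=w_j-\rho\sum_{k\ne l}\frac{j_kj_l}{\|j\|_2^2}\,(H_k^TH_l^Tw)_j.$$
We insert (13), using $H_{i'j'}=-H_{ij}$ and $j_kj_l/\|j\|_2^2=1/d+O(\max_kj_k'/n)$. The leading term is $(1-\rho(d-1)a^2)w_j=0$. Hence
$$|(G^Tw)_j|\le C(\ln n)^2\max_k(j_k'/n)^{1/2}\prod_l(j_l')^{-1/2-\kappa_*}.\tag{14}$$

*Lower bound.* Let $x=G^{-1}e_{(n,\dots,n)}$, so that $(G^Tw)^Tx=(2\alpha)^d$. For $0<t\le1/2$, (14) and the Cauchy–Schwarz inequality imply
$$n^t\le C(\ln n)^{2+d/2}\max_k|x|_{\kappa_*\mathbf 1-te_k}.\tag{15}$$
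Fix $0<\gamma<d\kappa_*$ and set
$$\boldsymbol\kappa^{(k)}=\frac{\kappa_*\mathbf 1-te_k}{1-t/\gamma}=\kappa_*\mathbf 1+t\Big(\frac{\kappa_*}\gamma\mathbf 1-e_k\Big)+O(t^2).$$
The largest eigenvalue of $Z$ is simple, so $\Psi$ is smooth near $\kappa_*\mathbf 1$. It is symmetric in its variables, and $\Psi(\kappa\mathbf 1)=(\mu-1)a(\kappa)^2$. At $\kappa_*\mathbf 1$ it therefore equals $1$, and its gradient is a negative multiple of $\mathbf 1$. Since $d\kappa_*/\gamma>1$, we can fix $t$ so small that $\boldsymbol\kappa^{(k)}\in(0,1/2)^d$ and $\Psi(\boldsymbol\kappa^{(k)})<1$ for all $k$.

By (12), $|x|_{\boldsymbol\kappa^{(k)}}\le C$. Hölder's inequality gives
$$|x|_{\kappa_*\mathbf 1-te_k}\le\|x\|_2^{t/\gamma}\,|x|_{\boldsymbol\kappa^{(k)}}^{1-t/\gamma}\le C\|x\|_2^{t/\gamma}.$$
With (15), this shows that $\|B^{-1}\|_2\ge\|x\|_2\ge n^{\gamma-o(1)}$. Letting $\gamma\uparrow d\kappa_*$ concludes the proof. $\square$

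**Example 1.** The tensor $\eta=I+\mathbf 1\mathbf 1^T=2\eta_{1/2}$ describes the positions of $d$ independent Brownian particles relative to a further one. The method is stable for $d=2$. It is unstable for $d=3$, where the eigenvalues of $\eta$ are $1,1,4$. For $d\ge3$,
$$\operatorname{cond}(B)=N^{\frac1\pi\arcsin\frac{d-3}{d+1}+o(1)}.$$
For instance, $\operatorname{cond}(B)=n^{7/6+o(1)}$ when $d=7$. The exponent of $N$ tends to $1/2$ as $d\to\infty$. Thus the exponent in Theorem 3 cannot be lowered uniformly in the dimension. $\blacksquare$

### 4.5 Variable tensors and finer grids

Let $\eta$ be constant, and let $x$ be supported in $[\nu]^d$, with $\nu\le\beta n$ and $\beta<1$. On that support, $1\le W^{\otimes d}\le(\pi\beta/\sin\pi\beta)^d$. Theorem 3 gives $\lambda\|x\|_W^2\le\|Bx\|_2\|W^{\otimes d}x\|_2$, and hence
$$\|Bx\|_2\ge\lambda\Big(\frac{\sin\pi\beta}{\pi\beta}\Big)^{d/2}\|x\|_2.\tag{16}$$
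The instability has disappeared. We now extend this observation to variable tensors.

**Theorem 6.** *Let $\eta$ be as in Section 3. Assume either that $0<\beta<1$, or that $\beta=1$ and the Cordes condition $(\operatorname{tr}\eta)^2>(d-1)|\eta|_F^2$ holds on $\overline\Omega$. Then there are $n_0$ and $0<r\le R$ such that, for $n\ge n_0$ and $\nu\le\beta n$,*
$$r\|x\|_2^2\le\|Bx\|_2^2\le R\|x\|_2^2\qquad\text{whenever }\operatorname{supp}x\subseteq[\nu]^d.\tag{17}$$

*Proof.* Let $(f,g)_h=h^d\sum_qf(t_q)g(t_q)$, with seminorm $\|\cdot\|_h$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. For $v=h^{-d/2}\sum_jx_j\psi_j$, we have $\|x\|_2=\|\Delta v\|$ and $\|Bx\|_2=\|\mathcal Lv\|_h$. Since $S_n$ is orthogonal and $\|C_n\|_2\le1$,
$$\|\partial^\gamma v\|_h\le\|\partial^\gamma v\|\quad(|\gamma|\le2),\qquad\sum_{k,l}\|\partial_k\partial_lv\|^2=\|\Delta v\|^2=\|\Delta v\|_h^2.\tag{18}$$
This gives the upper bound. Next, we show that for large $n$,
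$$\|\Delta v\|\le C\big(\|\mathcal Lv\|_h+\|v\|_{H^1}\big).\tag{19}$$
By (18), we may replace $\mathcal Lv$ here by $\eta:\nabla^2v$.

Under the Cordes condition, $\omega=\operatorname{tr}\eta/|\eta|_F^2$ satisfies $\max_{\overline\Omega}|\omega\eta-I|_F<1$. Then (19) follows from (18) and $\Delta v=\omega\eta:\nabla^2v+(I-\omega\eta):\nabla^2v$.

If $\beta<1$, fix $\beta'\in(\beta,1)$ and $\varepsilon>0$. A partition of unity and the Stone–Weierstrass theorem provide finitely many points $z^{(i)}\in\overline\Omega$ and cosine polynomials $\omega_i$ such that
$$\tfrac12\le\sum_i\omega_i^2\le2,\qquad\sum_i\omega_i^2\,|\eta-\eta(z^{(i)})|_F^2\le\varepsilon^2.$$
For large $n$, each $\omega_iv$ is a sine polynomial of degree at most $\beta'n$ in every variable. By (16), $c\|\Delta(\omega_iv)\|_h\le\|\eta(z^{(i)}):\nabla^2(\omega_iv)\|_h$, with $c$ independent of $\varepsilon$. Apply the product rule, take the $\ell^2$ norm over $i$, and use (18). This gives
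$$\tfrac c{\sqrt2}\|\Delta v\|\le\sqrt2\,\|\eta:\nabla^2v\|_h+\varepsilon\|\Delta v\|+C_\varepsilon\|v\|_{H^1}.$$
A small $\varepsilon$ yields (19).

Suppose now that the lower bound in (17) fails. Along a sequence $n\to\infty$, there are then admissible $v_n$ with $\|\Delta v_n\|=1$ and $\|\mathcal Lv_n\|_h\to0$. A subsequence converges weakly in $H^2\cap H_0^1$, and strongly in $H^1$, to some $v$. By (19), $v\ne0$.

We claim that $(\partial^\gamma v_n,f)_h\to\int_\Omega f\,\partial^\gamma v$ for $f\in C_c(\Omega)$ and $|\gamma|\le2$. Approximate $f$ uniformly by a function $P$ equal to a cosine polynomial times $\prod_k\sin^{\ell_k}(\pi z_k)$, where $\ell_k=2$ if $\gamma_k=1$ and $\ell_k=1$ otherwise. For large $n$, $P\,\partial^\gamma v_n$ is a cosine polynomial of degree less than $2(n+1)$ in each variable, and it vanishes on $\partial\Omega$. The trapezoidal rule is exact for it, so $(\partial^\gamma v_n,P)_h=\int_\Omega P\,\partial^\gamma v_n$. By (18), replacing $P$ with $f$ costs at most $C\|f-P\|_\infty$. The claim follows.

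Consequently, $\int_\Omega f\,\mathcal Lv=\lim(\mathcal Lv_n,f)_h=0$ for all $f\in C_c(\Omega)$. Thus $\mathcal Lv=0$, and coercivity forces $v=0$, a contradiction. $\square$

The Cordes condition is automatic when $d=2$. For $\eta_\rho$ it reads $\rho<1/(d-1)$. By Section 4.4, its constant $d-1$ is therefore sharp for $\beta=1$ in every dimension $d\ge3$.

### 4.6 Restricted isometry property and recovery guarantees

We finally transfer these results to the compressive matrix.

**Theorem 7.** *(a) Assume (17), as provided by Theorem 4(a) or Theorem 6. There are $c,C>0$ and $\bar K\in\mathbb N$, depending only on $d,\eta,r,R$, with the following property. If*
$$m\ge Cs\ln^2(2s)\ln(e\nu^d),$$
*then, with probability at least $1-2e^{-cm/s}$, the matrix $\sqrt{2/(R+r)}\,A$ has the RIP of order $s$ and constant $R/(R+r)$. On the same event, $K=\bar Ks$ iterations of OMP give*
$$\|\Delta(u-\hat u)\|_{L^2}\le\|\Delta(u-v)\|_{L^2}+C\Big(\frac1m\sum_{i=1}^m|(F-\mathcal Lv)(t_{\tau_i})|^2\Big)^{1/2}$$
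*for every $F$ and every combination $v$ of at most $s$ functions $\psi_j$, $j\in[\nu]^d$.*

*(b) Let $\eta$ be constant and violate (S), and let $\nu=n$. For all $\delta,\varepsilon\in(0,1)$ there are $s$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $m$. With probability at least $1-\varepsilon$, no rescaling of the columns of $A$ has the RIP of order $s$ and constant $\delta$.*

*Proof.* We have $\mathbb E\|Ax\|_2^2=\|Bx\|_2^2$. By the definition of $\psi_j$, the entries of $\sqrt m\,A$ are bounded by
$$M=1+2^{d/2}\max_{\overline\Omega}\big(|\eta|_F+\|\nabla\cdot\eta\|_2\big).$$

(a) Put $\omega=(2R+r)/r$ and $\bar K=\lceil4\omega^2\ln(20\omega^2)\rceil$. By Theorem 1, with the stated probability,
$$\tfrac r2\|x\|_2^2\le\|Ax\|_2^2\le(R+\tfrac r2)\|x\|_2^2\quad\text{for all $(\bar K+1)s$-sparse }x.$$
This implies the RIP. After column normalization, Theorem 2 applies with $r_\pm=\omega^{\pm1}$. If $x$ is the coefficient vector of $v$, it gives $\|\hat x-x\|_2\le C\|Ax-b\|_2$. The error bound follows from $\|\Delta(\hat u-v)\|_{L^2}=h^{d/2}\|\hat x-x\|_2$ and $Nh^d\le1$.

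(b) By Theorem 4(b), for large $n$ there is an $s_0$-sparse unit vector $x$ with $\|Bx\|_2^2<\varepsilon(1-\delta)\lambda^2/16$, where $s_0$ is independent of $n$. By Markov's inequality,
$$\|Ax\|_2^2<(1-\delta)\lambda^2/8\tag{20}$$
with probability at least $1-\varepsilon/2$.

Choose $s\ge\max\{s_0,\,8s_0M^4/(\varepsilon\lambda^4)\}$, and let $N\ge s$. If $m<s$, any $s$ columns are linearly dependent and the RIP fails. If $m\ge s$, then each $\|Ae_j\|_2^2$ has variance at most $M^4/s$ and, by (4), mean at least $\lambda^2$. Chebyshev's inequality gives $\|Ae_j\|_2\ge\lambda/2$ for all $j\in\operatorname{supp}x$, with probability at least $1-\varepsilon/2$.

Suppose that both events occur and that $AY$ has the RIP for a diagonal matrix $Y$. Then $Y$ is invertible and $|Y_{jj}|^2\le8/\lambda^2$ on $\operatorname{supp}x$. Hence
$$\|Ax\|_2^2\ge(1-\delta)\|Y^{-1}x\|_2^2\ge(1-\delta)\lambda^2/8,$$
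which contradicts (20). $\square$

**Remark 1.** This answers (iii). For a given trial order $\nu$, one may draw the points from the grid with $n=\max(2\nu,n_0)$. The matrix $A$ still has size $m\times\nu^d$, because only the sampled rows are assembled. For the full method, the same remedy multiplies the number of equations by at least $2^d$. $\blacksquare$

## 5 Conclusions

For anisotropic diffusion, ellipticity makes sine collocation with a constant tensor uniquely solvable, but it does not make it stable. Stability, and a RIP constant independent of the sparsity, are both equivalent to (S). The obstruction first appears in three dimensions, and its worst-case size is given by Theorem 5. The compressive method avoids it by sampling from a finer grid.

Some questions remain open. For variable tensors on the unrefined grid, we have only a sufficient condition. Theorem 7(b) rules out the RIP, but does not show that OMP itself fails. The exact growth exponent for an individual tensor outside the family $\eta_\rho$ is not determined here. Finally, our constants depend on $d$, and we have not examined numerically at which $n$ the instability becomes visible.
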